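# Approximate independence of strongly Rayleigh measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the Kullback–Leibler divergence between a strongly Rayleigh measure on $\{0,1\}^n$ and the product of its marginals, provided that the marginals are bounded away from one. The answer is the value of a convex program in the covariance matrix. The upper bound needs no assumption on the marginals. In particular, the divergence is at most a universal constant times $-\log\det R$, where $R$ is the correlation matrix. It follows that the dimension-free mean-field approximation found by Han and Niles-Weed for a noisy balanced vector holds, in relative entropy, for every strongly Rayleigh prior with bounded total squared correlation. We also obtain an exact contiguity criterion when the marginals are bounded away from zero and one, and a two-sided Poisson approximation theorem for count vectors with a stable generating polynomial.

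## 1 Introduction

Let $O$ be an $n\times n$ orthogonal matrix with entries $\pm n^{-1/2}$, where $n\ge2$, and let $\mu>0$. Encode a set $S$ of rows and a set $T$ of columns as a vector $\vartheta\in\{\pm\mu\}^{2n}$, and observe $\vartheta$ in standard Gaussian noise. We compare two priors:

- the sets have equal size and are drawn with probability $2^{-n}\det(O_{S,T})^2$;
- the sets are independent and uniformly random.

The priors have the same one-dimensional marginals, but the first depends on every minor of $O$. Our results show that, whatever $O$ is, the Kullback–Leibler (KL) divergence of the first observation law from the second is
$$O(\mu^4)\ \text{ if }\mu\le1,\qquad O(\mu^2)\ \text{ if }\mu>1, \tag{1}$$
uniformly in $n$. Without noise the divergence is $\Theta(\log n)$.

Han and Niles-Weed [HNW26a] proved the bounds (1), even for $\log(1+\chi^2)$, when $\vartheta$ is a uniformly random balanced vector. Their explanation is that a random permutation creates little dependence. Our example contains no random permutation. What it shares with theirs is a form of negative dependence, and we show that this is enough.

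A random vector $X\in\{0,1\}^n$ is *strongly Rayleigh* if its generating polynomial $\mathbb E\prod_i z_i^{X_i}$ is *stable*, meaning that it has no zero with all $\operatorname{Im}z_i>0$ [BBL09]. Examples include sampling without replacement, conditional Poisson sampling, determinantal measures with Hermitian kernel, random spanning trees, and symmetric exclusion started from a product measure. In the example above, $(1_{S^c},1_T)$ is determinantal.

Let $\mathbb P$ be the law of $X$, and let $\mathbb Q$ be the product of its marginals. Put $p_i=\mathbb EX_i\in(0,1)$ and $v_i=p_i(1-p_i)$. Let $\Sigma$ and $R$ be the covariance and correlation matrices.

**Definition 1.1.** The *total squared correlation* is $\mathsf N=\sum_{i\ne j}R_{ij}^2$. The *regularized log-determinant* is
$$\Psi=\inf_{w\in(0,\infty)^n}\Psi_w,\qquad \Psi_w=\sum_i w_i+\log\frac{\prod_i(v_i+w_i)}{\det(\Sigma+\operatorname{diag}w)}.$$

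The logarithm is twice the divergence of $\mathcal N(0,\Sigma+\operatorname{diag}w)$ from the product of its marginals. Thus $\Psi$ is the Gaussian prediction, except that independent noise may first be added at a price equal to its variance.

**Theorem 1.2.** *Let $\mathbb P$ be strongly Rayleigh.*

1. *For a universal constant $K$,*
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le K\,\Psi .$$
2. *We have $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\Psi/4-\mathsf N/2$. If $p_i\le1-\alpha$ for all $i$, then*
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\frac{\alpha^2}{20}\,\Psi .$$
3. *If $\|I-R\|<1/45$, then $1+\chi^2(\mathbb P\|\mathbb Q)\le\det\big(I-45(I-R)\big)^{-1}$.*

When the marginals are bounded away from one, two moments therefore determine the dependence among all $n$ coordinates up to a constant factor. No symmetry, noise, spectral gap or weak coupling is assumed in the first two parts.

The regularization is needed. The uniform measures on $k$-subsets of $[n]$, for $1\le k\le n/2$, all have the same singular matrix $R$, while their divergences are of order $\log(1+k)$. When $R$ is nonsingular, we may let $w\to0$.

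**Corollary 1.3.** *If $\mathbb P$ is strongly Rayleigh and $R$ is nonsingular, then*
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\lesssim-\log\det R\lesssim \mathsf N\log\frac{e}{\lambda_{\min}(R)}.$$

The next corollary concerns mixtures. Pass each $X_i$ independently through a channel $\mathcal P=\{P_0,P_1\}$, and let $\mathbb P^{\mathcal P},\mathbb Q^{\mathcal P}$ be the output laws under the priors $\mathbb P,\mathbb Q$. Let $\eta$ be the KL contraction coefficient of the channel. It equals the $\chi^2$ contraction coefficient [PW17], which for binary input is the $\chi^2$ capacity $\mathsf C_{\chi^2}(\mathcal P)$ of [HNW26a]. It is less than one unless $P_0$ and $P_1$ are mutually singular.

**Corollary 1.4.** *For every strongly Rayleigh prior and every such channel with $\eta<1$,*
$$\mathrm{KL}(\mathbb P^{\mathcal P}\|\mathbb Q^{\mathcal P})\lesssim \mathsf N\,\eta^2\log\frac e{1-\eta}.$$

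In the opening example $\mathsf N=2$, and $\eta\le1-e^{-\mu^2}$ by [HNW26a]. This gives (1). The balanced vector has $\mathsf N=n/(n-1)$ and satisfies the same bound.

The quantity $\Psi$ also decides when high-probability events transfer from $\mathbb Q$ to $\mathbb P$.

**Corollary 1.5.** *Let $\mathbb P_n$ be strongly Rayleigh measures with all marginals in $[\alpha,1-\alpha]$, for a fixed $\alpha>0$. Then $\mathbb P_n$ is contiguous to $\mathbb Q_n$ if and only if $\sup_n\Psi(\mathbb P_n)<\infty$.*

For a Poisson reference, no restriction on the means is needed. Write $\kappa(x)=-\log(1-x)-x$.

**Corollary 1.6.** *Let $Z\in\mathbb N^k$ have a stable generating polynomial, means $m_a>0$, and covariance matrix $\operatorname{diag}(m)-G$. With universal constants,*
$$\mathrm{KL}\Big(\mathrm{Law}(Z)\,\Big\|\bigotimes_a\mathrm{Poi}(m_a)\Big)\asymp\inf_{w\in(0,\infty)^k}\Big\{\sum_aw_a+\operatorname{Tr}\kappa(G_w)\Big\},$$
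*where $(G_w)_{ab}=G_{ab}/\sqrt{(m_a+w_a)(m_b+w_b)}$.*

This applies to the histogram of any permutation mixture on a finite alphabet. In that case $G_0$ has the same nonzero eigenvalues as the channel overlap matrix of [HNW26a]. The left side is the divergence from the i.i.d. approximation plus $\log(n!e^n/n^n)$.

### 1.1 Notation

The symbols $\lesssim$ and $\asymp$ hide universal constants. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathbb H$ for the open upper half-plane. The total correlation is
$$\mathrm{TC}(X)=\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_iH(X_i)-H(X).$$
Put $Y=X-p$. For distinct indices let $c_{ij}=-\mathbb EY_iY_j$ and $t_{ijk}=\mathbb EY_iY_jY_k$. Both are set to zero when an index repeats. Let $C=(c_{ij})$.

### 1.2 Proof techniques

For the upper bound we reveal coordinates one at a time. On average, the covariance matrix is replaced by a Schur complement, as it would be for a Gaussian vector. It also fluctuates, and entry by entry the fluctuation is as important as the drift.

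Stability gives two bounds on the third moments that drive this fluctuation. One is entrywise and the other is in operator norm. Together they show that the fluctuation has little effect on traces of fourth and higher powers, provided the revealed coordinate is weakly correlated with the others. We reveal only such coordinates, and relax the threshold slowly. At the end, the remaining coordinates have expected total variance $O(\Psi)$, and a crude bound applies.

For the lower bound, the optimality conditions for $\Psi$ supply a quadratic test statistic.

### 1.3 Related work

The closest results concern permutation mixtures. Han and Niles-Weed [HNW26a] bounded the $\chi^2$ divergence by a determinant of the channel overlap matrix, and gave a local Frobenius-norm bound in [HNW26b]. Liang and Han [LH25] sharpened the upper bounds and proved a determinantal lower bound for the worst case over a family. These papers compare with the i.i.d. law at a fixed sample size, and our results do not subsume their $\chi^2$ bounds.

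Lower bounds on the entropy of negatively dependent measures appear in [AOV18, ES20, AB20]. To our knowledge, none determines the order of the entropy deficit. Derrida, Lebowitz and Speer [DLS07] predicted, by a formal expansion, that this deficit is given by a Gaussian determinant for one-dimensional boundary-driven exclusion. Arnese and Lacker [AL26] study approximate independence of typical low-dimensional marginals, whereas we treat the full law.

Several of our tools have known origins. Revealing coordinates to reduce dependence is the pinning method of [Mon08, RT12]. Tracking spectral potentials of the conditional covariance comes from stochastic localization [Eld13, CE22]. Lemma 3.1(a) is known [GLP17]. Parts (b) and (c) of that lemma rest on the Rayleigh inequality of [Brä07] and on concavity of quotients of hyperbolic polynomials [BGLS01]. Lemma 3.2 is a version of the multivariate Szász inequalities of [BB09, Kne19]. Lemma 5.1 uses the Bogoliubov inequality, as in the classical Mermin–Wagner argument.

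### 1.4 Organization

Section 2 explains why simpler approaches fail. Section 3 proves the inequalities for stable polynomials and part 3 of Theorem 1.2. Sections 4 and 5 prove parts 1 and 2. Section 6 discusses the limits of the theorem, and the appendix proves the corollaries.

## 2 Failure of existing approaches

**Log-concavity.** The bound $H(X)\ge\sum_ip_i\log(1/p_i)$ of [AOV18] gives $\mathrm{TC}(X)\le\sum_ip_i$. In the opening example this is of order $n$.

**Types and permanents.** The method of types needs exchangeability, and the permanent identity of [HNW26a] needs an average over permutations. Neither is available in that example.

**Negative association.** Uncorrelated negatively associated variables are independent, but this fact has no quantitative version of the kind we need. Let $X_1,\dots,X_n$ be independent fair bits. Let $f$ be the monotone tribes function of Ben-Or and Linial, whose mean is bounded away from $0$ and $1$ and whose influences are $O(\log n/n)$. Put $X_0=1-f(X_1,\dots,X_n)$.

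Harris's inequality, applied conditionally on the bits in the block containing $X_0$, shows that $(X_0,\dots,X_n)$ is negatively associated. Its total correlation is $H(X_0)\asymp1$, although $\Psi\lesssim\mathsf N=O(\log^2n/n)$. So a proof must use more than negative association.

## 3 Inequalities for centered stable polynomials

We use the following facts from [BBL09].

- The strongly Rayleigh class is closed under taking marginals, conditioning on values of coordinates, and $X\mapsto\mathbf 1-X$.
- Strongly Rayleigh measures are negatively associated. In particular $c_{ij}\ge0$.
- The homogenization of a stable polynomial with nonnegative coefficients is stable.

We also use the classical representation of a real rational function with nonnegative imaginary part on $\mathbb H$:
$$\zeta\mapsto a\zeta+b-\sum_l\frac{\gamma_l}{\zeta-\tau_l},\qquad a,\gamma_l\ge0,\quad b,\tau_l\in\mathbb R. \tag{2}$$

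Throughout this section $X$ is strongly Rayleigh, with generating polynomial $f$. Deterministic coordinates may be discarded. The centered generating polynomial is
$$g(z)=\mathbb E\prod_i(1+z_iY_i)=\prod_i(1-p_iz_i)\cdot f\left(\Big(\frac{1+(1-p_i)z_i}{1-p_iz_i}\Big)_i\right).$$
Each substitution is an automorphism of $\mathbb H$, so $g$ is stable exactly when $f$ is.

### 3.1 Third moments

**Lemma 3.1.** *For all $i,j,k$ and all $u\in\mathbb R^n$,*
$$\text{(a) }\sum_jc_{jk}\le v_k,\qquad \text{(b) }t_{ijk}^2\le4c_{ij}c_{ik}c_{jk},\qquad \text{(c) }\Big|\sum_{i,j}t_{ijk}u_iu_j\Big|\le2\sum_ic_{ik}u_i^2 .$$

*Proof.* For (b), set $z_k=x\in\mathbb R$ and set all variables other than $z_i,z_j,z_k$ to zero. By Hurwitz's theorem, the resulting polynomial
$$1-c_{ik}xz_i-c_{jk}xz_j+(t_{ijk}x-c_{ij})z_iz_j$$
is stable. A real stable polynomial $1+az_i+bz_j+dz_iz_j$ satisfies $d\le ab$. Hence $c_{ik}c_{jk}x^2-t_{ijk}x+c_{ij}\ge0$ for all real $x$, which gives (b).

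For the other parts, write the homogenization of $f$ as $F_0+z_kF_1$, with homogenizing variable $y$. The quotient $\phi=F_0/F_1$ is homogeneous of degree one in $(z_{-k},y)$. It has nonnegative imaginary part on $\mathbb H^n$, since otherwise $z_k=-\phi$ would give a forbidden zero. In particular $\nabla\phi(\mathbf 1)\ge0$.

For a real vector $u$, apply (2) to $\zeta\mapsto\phi(\zeta\mathbf 1+u)$. Homogeneity gives
$$\phi(\mathbf 1+su)=a+bs-\sum_l\frac{\gamma_ls^2}{1-s\tau_l}.$$
Thus $\nabla^2\phi(\mathbf 1)\preceq0$. Consequently $m(z)=1/(1+\phi(z,1))$ has a positive semidefinite Hessian at $\mathbf 1$.

Put $u_i'=u_i/(1+p_iu_i)$. With products taken over $i\ne k$,
$$\begin{aligned}m(\mathbf 1+u)&=p_k+\frac{\mathbb E\big[Y_k\prod(1+u_i'Y_i)\big]}{\mathbb E\prod(1+u_i'Y_i)}\\&=p_k-\sum_ic_{ik}u_i+\sum_ip_ic_{ik}u_i^2+\frac12\sum_{i,j}t_{ijk}u_iu_j+O(|u|^3).\end{aligned}$$
Therefore $\sum t_{ijk}u_iu_j\ge-2\sum c_{ik}u_i^2$. Replacing $X$ by $\mathbf 1-X$ changes the sign of $t$, and (c) follows.

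The expansion also gives $\phi(\mathbf 1)=(1-p_k)/p_k$ and $\partial_j\phi(\mathbf 1)=c_{jk}/p_k^2$. Euler's identity and $\partial_y\phi(\mathbf 1)\ge0$ now give (a). ∎

Define $(B_w)_{ij}=c_{ij}/\sqrt{(v_i+w_i)(v_j+w_j)}$, so that $B_0=I-R$. This matrix is similar to $\operatorname{diag}(v+w)^{-1}C$. By (a), $\|B_w\|\le\max_iv_i/(v_i+w_i)$. Hence
$$\Psi_w=\sum_iw_i-\log\det(I-B_w)=\sum_iw_i+\sum_{m\ge2}\frac{\operatorname{Tr}B_w^m}m. \tag{3}$$
Each trace is a sum of nonnegative weights of closed walks. Each weight is log-convex in $w$, so $\Psi_w$ is convex.

### 3.2 A Szász inequality

**Lemma 3.2.** *For $z\in\mathbb R^n$, we have $|g(z)|\le\exp\big(3\sum_{i,j}c_{ij}|z_i||z_j|\big)$.*

*Proof.* Discard the coordinates with $z_j=0$, and put $r_j=|z_j|$. Since $g$ is stable and affine in each variable, $\psi_j=-\partial_jg/g$ has nonnegative imaginary part on $\mathbb H^n$.

The function $\zeta\mapsto\psi_j(\zeta r)$ vanishes at zero and has derivative $(Cr)_j$ there. By (2), it is a nonnegative combination of functions $\zeta/(1-b\zeta)$ with $b$ real. Thus $|\psi_j(\mathrm i\tau r)|\le\tau(Cr)_j$ for $\tau\ge0$.

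The function $\psi_j$ either vanishes identically or maps $\mathbb H^n$ into $\mathbb H$. In every coordinate, the hyperbolic distance from $\mathrm ir$ to $\mathrm ir+\tau z$ is at most $\tau$. Also, $\log|\cdot|$ is $1$-Lipschitz for this distance. The Schwarz–Pick lemma therefore gives $|\psi_j(\mathrm ir+\tau z)|\le e^\tau(Cr)_j$.

Integrating from $0$ to $\mathrm ir$, and then to $\mathrm ir+z$, yields
$$\log|g(z+\mathrm ir)|\le(e-\tfrac12)\,r^\top Cr.$$
Finally, $\zeta\mapsto g(z+\zeta r)$ has only real roots, so $|g(z)|\le|g(z+\mathrm ir)|$. ∎

### 3.3 The $\chi^2$ bound via matrix permanents

Let $\xi_i=Y_i/\sqrt{v_i}$ and $\hat g(S)=\mathbb E\prod_{i\in S}\xi_i$. These are the coefficients of $\mathrm d\mathbb P/\mathrm d\mathbb Q$ in an orthonormal basis of $L^2(\mathbb Q)$. Hence $1+\chi^2(\mathbb P\|\mathbb Q)=\sum_S\hat g(S)^2$.

**Lemma 3.3.** *For every $S\subseteq[n]$, we have $\hat g(S)^2\le45^{|S|}\operatorname{Perm}((B_0)_{S,S})$.*

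*Proof.* Let $k=|S|$, and let $A$ be a symmetric matrix with positive entries that dominates $(B_0)_{S,S}$ entrywise. By Sinkhorn's theorem there is $x>0$ such that $(x_iA_{ij}x_j)$ is doubly stochastic. The van der Waerden inequality gives $\operatorname{Perm}(A)\prod x_i^2\ge k!/k^k\ge e^{-k}$.

Put $z_i=\sigma_ix_i/\sqrt{6v_i}$ on $S$, with independent fair signs $\sigma_i$, and $z_i=0$ elsewhere. By Lemma 3.2,
$$|\hat g(S)|\prod_{i\in S}\frac{x_i}{\sqrt6}=\Big|\mathbb E_\sigma\, g(z)\prod_{i\in S}\sigma_i\Big|\le e^{k/2}.$$
So $\hat g(S)^2\le(6e^2)^k\operatorname{Perm}(A)$. Let $A$ decrease to $(B_0)_{S,S}$ and use $6e^2<45$. ∎

Decomposing permutations into cycles shows that, coefficient by coefficient in $t$,
$$\sum_St^{|S|}\operatorname{Perm}((B_0)_{S,S})\le\exp\Big(\sum_{m\ge2}\frac{t^m\operatorname{Tr}B_0^m}m\Big).$$
Taking $t=45$ proves part 3 of Theorem 1.2. Since $\operatorname{Tr}B_0^m\le\mathsf N^{m/2}$, we also obtain, with no assumption on $\|B_0\|$,
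$$\sum_{|S|=k}\hat g(S)^2\le(45\sqrt{\mathsf N})^k. \tag{4}$$

## 4 Upper bound via adaptive pinning

### 4.1 A crude bound

**Lemma 4.1.** *If $X$ is strongly Rayleigh, $M_i\ge v_i$ and $M_i>0$, then*
$$\mathrm{TC}(X)\le8\sum_iM_i+\sum_{i,j}\frac{c_{ij}^2}{M_iM_j}.$$

*Proof.* Discard deterministic coordinates. Put $q_i=\min(p_i,1-p_i)\le2M_i$. Let $S=S(x)$ be the set of coordinates at which $x$ takes the less likely value, with ties broken in a fixed way. Then
$$\mathbb P(x)\le\mathbb P(X_S=x_S)=g(z)\prod_{i\in S}q_i,\qquad \mathbb Q(x)\ge e^{-2\sum_iq_i}\prod_{i\in S}q_i,$$
where $z_i=(2x_i-1)/q_i$ on $S$ and $z_i=0$ elsewhere.

An affine function $a$ satisfies $|a(t)|\le(|t|/r)\max|a(\pm r)|$ whenever $|t|\ge r>0$. Apply this in each coordinate $i\in S$ with $r=1/(2M_i)$, and then use Lemma 3.2:
$$\log\frac{\mathbb P(x)}{\mathbb Q(x)}\le4\sum_iM_i+\sum_{i\in S}\log\frac{2M_i}{q_i}+\frac34\sum_{i,j\in S}\frac{c_{ij}}{M_iM_j}.$$
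Take expectations. The result follows from $q_i\log(2M_i/q_i)\le M_i$, from $\mathbb P(i,j\in S)\le4M_iM_j+c_{ij}$ for $i\ne j$, and from Lemma 3.1(a). ∎

### 4.2 Revealing one coordinate

For a symmetric matrix $B$ with $\|B\|<1$, define
$$L(B)=\sum_{m=4,6,\dots}\frac{\operatorname{Tr}B^m}m,\qquad \Phi(B)=\operatorname{Tr}B^2+6400\,L(B),\qquad \dot\Phi(B)=\frac{\mathrm d}{\mathrm dt}\Phi(tB)\Big|_{t=1}.$$
On matrices with nonnegative entries, $\Phi$ is nondecreasing in every entry.

Let $X$ be strongly Rayleigh. Fix $\varepsilon>0$ and positive numbers $M_j\ge v_j$, and put
$$d_j=e^\varepsilon M_j,\qquad B_{ij}=\frac{c_{ij}}{\sqrt{d_id_j}},\qquad r_k=(B^2)_{kk}.$$
By Lemma 3.1(a), $\|B\|\le e^{-\varepsilon}$. Call $k$ *eligible* if
$$M_k\le(1+\varepsilon/16)v_k\qquad\text{and}\qquad r_k\le\varepsilon^6v_k. \tag{5}$$
Let $\mathcal E$ be the set of eligible coordinates. Let $B^{(k)}$ be defined like $B$, with the same $d_j$, from the conditional covariances given $X_k$.

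**Lemma 4.2.** *There are universal constants $\varepsilon_0\in(0,1/10]$ and $K_0$ such that, for $\varepsilon\le\varepsilon_0$,*
$$\sum_{k\in\mathcal E}\big(\mathbb E\Phi(B^{(k)})-\Phi(B)\big)-\frac\varepsilon8\dot\Phi(B)\le-\sum_{k\in\mathcal E}r_k+K_0\,\varepsilon\,\Phi(B).$$

*Proof.* Put $\delta=\varepsilon^6$. Fix $k\in\mathcal E$, and let $\beta=d_k/v_k\le e^\varepsilon(1+\varepsilon/16)\le2$. Let $b$ be column $k$ of $B$. Let $B^\circ$ be $B$ with row and column $k$ set to zero.

**Step I: the update.** Every function of $X_k$ is affine in $Y_k$. Hence, for distinct $i,j\ne k$,
$$-\operatorname{Cov}(X_i,X_j\mid X_k)=c_{ij}-t_{ijk}\frac{Y_k}{v_k}+c_{ik}c_{jk}\frac{Y_k^2}{v_k^2}.$$
Thus $B^{(k)}=B^\circ+E$, where
$$E=-\frac{Y_k}{v_k}T+\beta\frac{Y_k^2}{v_k}(bb^\top)_{\rm off},\qquad T_{ij}=\frac{t_{ijk}}{\sqrt{d_id_j}},$$
and "off" means that the diagonal is set to zero.

Entrywise, $0\le\mathbb EE\le\beta bb^\top$. By Lemma 3.1(b), $\|T\|_F^2\le4d_k(B^3)_{kk}\le4d_kr_k$. Using $|Y_k|\le1$, $\mathbb EY_k^4\le v_k$ and (5), we obtain
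$$\|E\|_F\le4\sqrt\delta,\qquad \mathbb E\|E\|_F^2\le16(B^3)_{kk}+8\delta r_k. \tag{6}$$
Since $\operatorname{Tr}(B^\circ)^2=\operatorname{Tr}B^2-2r_k$, it follows that
$$\mathbb E\operatorname{Tr}(B^{(k)})^2-\operatorname{Tr}B^2\le-2r_k+20(B^3)_{kk}+8\delta r_k\le-r_k+200(B^4)_{kk}. \tag{7}$$
The last step uses $20x^3\le x^2/2+200x^4$.

**Step II: multiplying by $B$ makes the fluctuation small.** Write $T=\Gamma^{1/2}\Theta\Gamma^{1/2}$, where
$$\Gamma=\operatorname{diag}(c_{ik}/d_i),\qquad\Theta_{ij}=t_{ijk}/\sqrt{c_{ik}c_{jk}},$$
with $0/0=0$. Lemma 3.1 gives both $\|\Theta\|\le2$ and $\Theta_{ij}^2\le4c_{ij}$.

Let $J=\{j:\Gamma_{jj}>\sqrt\delta\,v_k\}$. Then
$$\sum_{j\in J}c_{jk}\le\frac1{\sqrt\delta\,v_k}\sum_j\frac{c_{jk}^2}{d_j}=\frac{\beta r_k}{\sqrt\delta}\le2\sqrt\delta\,v_k.$$
Use the operator bound outside $J$, and the entrywise bound with Lemma 3.1(a) on $J$:
$$\|\Theta\Gamma\Theta\|\le4\sqrt\delta\,v_k+\sum_{j\in J}\frac{c_{jk}}{d_j}\sum_i4c_{ij}\le12\sqrt\delta\,v_k.$$
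Therefore
$$\frac{\|BT\|_F^2}{v_k}\le12\sqrt\delta\,\|B\Gamma^{1/2}\|_F^2=12\sqrt\delta\sum_ir_i\frac{c_{ik}}{d_i}.$$
By Lemma 3.1(a), the right side sums over $k$ to at most $12\sqrt\delta\operatorname{Tr}B^2$. We also have $\mathbb E\|BE\|_F^2\le2\|BT\|_F^2/v_k+8\delta r_k$. Define
$$e_k=r_k^2+\mathbb E\|BE\|_F^2+\mathbb E\|E\|_F^4.$$
Together with (5) and (6), these bounds give
$$\sum_{k\in\mathcal E}e_k\lesssim\varepsilon^3\operatorname{Tr}B^2. \tag{8}$$

**Step III: higher traces.** Let $m\ge4$ be even. The difference $\operatorname{Tr}B^m-\operatorname{Tr}(B^\circ)^m$ is the weight of the closed walks of length $m$ that visit $k$. We have $B_{kk}=0$, and $(B^l)_{kk}\le r_k\|B\|^{l-2}$ for $l\ge2$. Bonferroni's inequality, applied to the times of the visits, gives
$$\operatorname{Tr}B^m-\operatorname{Tr}(B^\circ)^m\ge m(B^m)_{kk}-\binom m2r_k^2\|B\|^{m-4}.$$

Next put $A_t=B^\circ+tE$ for $0\le t\le1$. If $\varepsilon_0$ is small, (6) gives $\|A_t\|\le e^{-\varepsilon/2}$. Computing in an eigenbasis of $A_t$ and using the weighted AM–GM inequality,
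$$\frac{\mathrm d^2}{\mathrm dt^2}\operatorname{Tr}A_t^m\le m(m-1)\operatorname{Tr}(A_t^{m-2}E^2)\le m(m-1)\|A_t\|^{m-4}\|A_tE\|_F^2.$$
Row $k$ of $E$ vanishes, so $\|A_tE\|_F^2\le2\|BE\|_F^2+2\|E\|_F^4$. By entrywise positivity, the expected first derivative at $t=0$ is at most
$$m\beta\,b^\top B^{m-1}b=m\beta(B^{m+1})_{kk}.$$

Let $\nu_k$ be the spectral measure of $B$ at coordinate $k$, so that $(B^l)_{kk}=\int x^l\,\mathrm d\nu_k$. Apply Taylor's formula, divide by $m$, and sum over even $m\ge4$:
$$\mathbb EL(B^{(k)})-L(B)\le\int(\beta x-1)\frac{x^4}{1-x^2}\,\mathrm d\nu_k+O(\varepsilon^{-2}e_k). \tag{9}$$

**Step IV: combining the bounds.** We have
$$\dot\Phi(B)\ge6400\sum_{k\in\mathcal E}\int\frac{x^4}{1-x^2}\,\mathrm d\nu_k.$$
For $x$ in the support of $\nu_k$, put $y=e^\varepsilon|x|\le1$. Then
$$1+\frac\varepsilon8-\beta x\ge(1-y)+\frac\varepsilon{16},\qquad 1-x^2\le2\big((1-y)+\varepsilon\big).$$
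Hence $(1+\varepsilon/8-\beta x)/(1-x^2)\ge1/32$. By (8) and (9),
$$6400\sum_{k\in\mathcal E}\big(\mathbb EL(B^{(k)})-L(B)\big)-\frac\varepsilon8\dot\Phi(B)\le-200\sum_{k\in\mathcal E}(B^4)_{kk}+O(\varepsilon\operatorname{Tr}B^2).$$
Adding (7) over $k\in\mathcal E$ completes the proof. ∎

### 4.3 Proof of Theorem 1.2, part 1

Fix $w\in(0,\infty)^n$. We show that $\mathrm{TC}(X)\lesssim\Psi_w$. Deleting a coordinate with $w_j>1$ lowers $\mathrm{TC}$ by at most $\log2$. By (3), it lowers $\Psi_w$ by at least $1$. So we may assume that all $w_j\le1$.

**The process.** Time runs over $s\in[-\tau,0]$, and $\varepsilon(s)=\varepsilon_0e^{s/8}$. Let $U$ be the set of unrevealed coordinates, initially $[n]$. From now on, $p_j,v_j,c_{ij}$ refer to the current conditional law of $X_U$. Initially $M_j=v_j+w_j$.

Each coordinate has an independent Poisson clock of rate one. When clock $k$ rings, we reveal $X_k$ if $k\in U$ and (5) holds. We then replace $M_j$ by $\max(M_j,v_j)$ for every remaining $j$. Always $v_j\le M_j\le5/4$.

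The decisions depend only on the clocks and the revealed values. The current law is therefore a conditioning of $\mathbb P$ on coordinates, and is strongly Rayleigh. The process has finitely many states, so Dynkin's formula applies.

**The potential.** Between reveals, $\Phi(B)$ changes at rate $-(\varepsilon/8)\dot\Phi(B)$. Raising $M_j$ cannot increase it. By Lemma 4.2,
$$\frac{\mathrm d}{\mathrm ds}\mathbb E\Phi(B)\le-\mathbb E\sum_{k\in\mathcal E}r_k+K_0\varepsilon(s)\,\mathbb E\Phi(B).$$
Initially $\Phi(B)\le6400\Psi_w$ by (3), and $\int\varepsilon(s)\,\mathrm ds\le8\varepsilon_0$. Gronwall's inequality gives
$$\sup_s\mathbb E\Phi(B)+\int_{-\tau}^0\mathbb E\sum_{k\in\mathcal E}r_k\,\mathrm ds\lesssim\Psi_w. \tag{10}$$

When $k$ is revealed, each other $p_j$ makes a mean-zero jump $\Delta p_j$ with variance $c_{jk}^2/v_k$. Moreover, $\sum_jc_{jk}^2/(v_kM_j)\le2r_k$ for eligible $k$. With $M_j$ evaluated just before each reveal, (10) yields
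$$\mathbb E\sum_{\text{reveals }k}\ \sum_{j\in U\setminus\{k\}}\frac{(\Delta p_j)^2}{M_j}\lesssim\Psi_w. \tag{11}$$

**The remaining coordinates.** Put
$$\mathsf D=\sum_{j\in U}\frac{(M_j-v_j)^2}{M_j},\qquad \mathsf V=\sum_{j\in U}v_j.$$
At a reveal, $\mathbb E\Delta v_j=-\mathbb E(\Delta p_j)^2$ and $|\Delta v_j|\le|\Delta p_j|$. The $j$th term of $\mathsf D$ therefore increases in expectation by at most $4\mathbb E(\Delta p_j)^2/M_j$. Updating $M_j$ cannot increase that term. Initially $\mathsf D\le\sum_jw_j$, so (11) gives $\sup_s\mathbb E\mathsf D\lesssim\Psi_w$.

If $k$ violates the first condition in (5), then $(M_k-v_k)/M_k\ge\varepsilon/32$. If it violates the second, then $v_k<\varepsilon^{-6}r_k$. Hence
$$\frac{\mathrm d}{\mathrm ds}\mathbb E\mathsf V\le-\mathbb E\sum_{k\in\mathcal E}v_k\le-\mathbb E\mathsf V+1024\,\varepsilon^{-2}\mathbb E\mathsf D+\varepsilon^{-6}\mathbb E\Phi(B).$$
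The function $e^s\varepsilon(s)^{-6}=\varepsilon_0^{-6}e^{s/4}$ is integrable on $(-\infty,0]$. Thus at time zero $\mathbb E\mathsf V\lesssim\Psi_w+ne^{-\tau}$.

Splitting according to whether $M_j\le2v_j$ shows that $\sum_{j\in U}M_j\le2\mathsf V+4\mathsf D$. Let $\mathrm{TC}_0$ be the total correlation of the final conditional law. Lemma 4.1 and (10) give
$$\mathbb E\,\mathrm{TC}_0\lesssim\Psi_w+ne^{-\tau}. \tag{12}$$

**The entropy spent.** Let $p_j^{\rm in}$ be the initial marginal. Let $p_j^{\rm out}$ be its value just before $j$ is revealed, or at time zero if $j$ is never revealed. Write $h$ for the binary entropy. Conditionally on the clocks we may apply the chain rule, which gives
$$\mathrm{TC}(X)=\sum_j\mathbb E\big[h(p_j^{\rm in})-h(p_j^{\rm out})\big]+\mathbb E\,\mathrm{TC}_0. \tag{13}$$

Write $v(a)=a(1-a)$, and define
$$\Xi(p,a)=-p\log a-(1-p)\log(1-a)-\frac{(p-a)^2}{v(a)}.$$
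Since $0\le\mathrm{KL}\le\chi^2$ for Bernoulli laws,
$$h(p)-\frac{(p-a)^2}{v(a)}\le\Xi(p,a)\le h(p).$$

Start with $a_j=(1-w_j)p_j^{\rm in}+w_j/2$. Initially $v(a_j)\ge\max(v_j,w_j/4)$, and hence $\Xi(p_j,a_j)\ge h(p_j^{\rm in})-w_j$. Reset $a_j$ to $p_j$ whenever $v_j>v(a_j)$. This keeps $v(a_j)\ge M_j/5$, and a reset cannot decrease $\Xi$.

A jump of $p_j$ decreases $\Xi$ in expectation by exactly $\mathbb E(\Delta p_j)^2/v(a_j)$. The sum in (13) is therefore at most $\sum_jw_j$ plus five times the left side of (11). Combine this with (12) and let $\tau\to\infty$. ∎

## 5 Lower bound via a quadratic statistic

### 5.1 Anticoncentration under the product measure

**Lemma 5.1.** *Let $A\succeq0$ with all $A_{ii}\le1$, and put $\Lambda=A^{1/2}\operatorname{diag}(v)A^{1/2}$. Then*
$$\mathbb E_{\mathbb Q}\,e^{-Y^\top AY/2}\le\det(I+\Lambda)^{-1/4}.$$

*Proof.* Let $a_i$ be the columns of $A^{1/2}$, so that $\Lambda=\sum_iv_ia_ia_i^\top$. For $\gamma\sim\mathcal N(0,I)$, put
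$$\mathcal Z(\theta)=\mathbb E\exp\Big(-\theta\sum_iv_i\big(1-\cos\langle a_i,\gamma\rangle\big)\Big).$$
We have $|\mathbb Ee^{\mathrm itY_i}|\le e^{-v_i(1-\cos t)}$. Writing $e^{-Y^\top AY/2}$ as a Gaussian characteristic function shows that its expectation is at most $\mathcal Z(1)$.

Let $\mathbb E_\theta$ denote expectation under the density proportional to $e^{-F}$, where
$$F(\gamma)=\frac{|\gamma|^2}2+\theta\sum_iv_i\big(1-\cos\langle a_i,\gamma\rangle\big).$$
Then $\nabla^2F\preceq I+\theta\Lambda$. Fix $i$, and put
$$u=(I+\theta\Lambda)^{-1}a_i,\qquad\sigma^2=\langle a_i,u\rangle\le1,\qquad x=\mathbb E_\theta\cos\langle a_i,\gamma\rangle.$$
Integration by parts gives
$$\sigma^2x=\mathbb E_\theta\big[\sin\langle a_i,\gamma\rangle\,\partial_uF\big],\qquad \mathbb E_\theta(\partial_uF)^2=\mathbb E_\theta\,\partial_u^2F\le\sigma^2.$$
By Cauchy–Schwarz, $\sigma^4x^2\le(1-x^2)\sigma^2$. Thus $x\le(1+\sigma^2)^{-1/2}\le1-\sigma^2/4$. Summing with weights $v_i$,
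$$-\frac{\mathrm d}{\mathrm d\theta}\log\mathcal Z(\theta)\ge\frac14\operatorname{Tr}\big(\Lambda(I+\theta\Lambda)^{-1}\big).$$
Integrate over $\theta\in[0,1]$. ∎

### 5.2 Proof of Theorem 1.2, part 2

Extend $\Psi_w$ to $[0,\infty)^n$ by continuity, allowing the value $+\infty$. It attains its minimum at some $w$. Put $B=B_w$ and $D=\operatorname{diag}(v+w)$. The eigenvalues of $B$ lie in $[-1,1)$. Define
$$A=D^{-1/2}B^2(I-B)^{-1}D^{-1/2}\succeq0.$$
Since $B_{ii}=0$,
$$\frac{\partial\Psi_w}{\partial w_i}=1+D_{ii}^{-1}-\big((D-C)^{-1}\big)_{ii}=1-A_{ii}.$$
By optimality, $A_{ii}\le1$, with equality when $w_i>0$. Hence
$$\operatorname{Tr}(A\Sigma)+\sum_iw_i=\operatorname{Tr}\big(A(D-C)\big)=\operatorname{Tr}B^2\le\mathsf N. \tag{14}$$

For $|x|\le1$ we have $1-x+x^2\ge e^{-x}$, and $\operatorname{Tr}B=0$. With $\Lambda$ as in Lemma 5.1, this gives
$$\begin{aligned}-\log\det(I-B)&\le\log\det\big(I+B^2(I-B)^{-1}\big)\\&=\log\det(I+A^{1/2}DA^{1/2})\le\log\det(I+\Lambda)+\sum_iw_i.\end{aligned}$$
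Therefore
$$\Psi\le\log\det(I+\Lambda)+2\sum_iw_i. \tag{15}$$
The Donsker–Varadhan inequality and Lemma 5.1 give
$$\mathrm{TC}(X)\ge-\tfrac12\operatorname{Tr}(A\Sigma)+\tfrac14\log\det(I+\Lambda).$$
With (14) and (15), we conclude that $\Psi\le4\,\mathrm{TC}(X)+2\mathsf N$.

It remains to show that $\mathrm{TC}(X)\ge\alpha^2\mathsf N/8$ when all $p_i\le1-\alpha$. For any $S\subseteq[n]$, the chain rule gives $\mathrm{TC}(X)\ge\sum_{j\notin S}I(X_j;X_S)$.

Fix $j\notin S$. Put $u_i=c_{ij}/(p_ip_j)\ge0$ and $F=-\sum_{i\in S}u_iY_i$. Then $\mathbb E[F\mid X_j=1]=\sum_{i\in S}p_iu_i^2$. By negative association,
$$\log\mathbb Ee^F\le\sum_{i\in S}p_i(e^{-u_i}-1+u_i)\le\frac12\sum_{i\in S}p_iu_i^2.$$
A second use of Donsker–Varadhan, together with $v_i\ge\alpha p_i$, yields
$$I(X_j;X_S)\ge p_j\,\mathrm{KL}\big(\mathbb P_{X_S\mid X_j=1}\,\|\,\mathbb P_{X_S}\big)\ge\frac12\sum_{i\in S}\frac{c_{ij}^2}{p_ip_j}\ge\frac{\alpha^2}2\sum_{i\in S}R_{ij}^2.$$
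Averaging over a uniformly random $S$ proves the claim. Hence $\Psi\le20\alpha^{-2}\,\mathrm{TC}(X)$. ∎

## 6 Discussion

**The condition on the marginals.** By complementation, the lower bound also holds when all $p_i\ge\alpha$. Some condition of this kind is necessary for the formula $\Psi$. If $X_1\sim\mathrm{Bern}(p)$ and $X_2=1-X_1$, then as $p\to0$ we have $\mathrm{TC}(X)\asymp p\log(1/p)$ but $\Psi\asymp p^{2/3}$.

**Stronger divergences.** Part 1 of Theorem 1.2 fails for every Rényi order $q>2$. In the opening example without noise, the outcome $S=T=\varnothing$ has probability $2^{-n}$ under the first prior and $4^{-n}$ under the second. The Rényi divergence is therefore at least $\frac{q-2}{q-1}n\log2$, whereas
$$\Psi=\inf_{w>0}\big\{2nw-\log\big(1-(1+4w)^{-2}\big)\big\}\asymp\log n.$$
At order two we have only part 3, which assumes $\|I-R\|<1/45$. We do not know whether $1+\chi^2(\mathbb P\|\mathbb Q)\le(\det R)^{-K}$ holds for all strongly Rayleigh measures with a universal $K$.

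## A Proofs of the corollaries

### A.1 Proof of Corollary 1.3

Let $w\to0$ in Theorem 1.2. Since $\operatorname{Tr}B_0=0$, we have $-\log\det R=\operatorname{Tr}\kappa(B_0)$. For $0<\lambda\le1$ and $-1\le x\le1-\lambda$, we have $\kappa(x)\lesssim x^2\log(e/\lambda)$. ∎

### A.2 Proof of Corollary 1.4

Choose $\rho\in[0,1)$ with $\rho+(1-\rho)\log(1-\rho)=\eta$. Then $\rho^2\le2\eta$ and $1-\eta\le2\sqrt{1-\rho}$.

Form $X'$ by independently keeping each $X_i$ with probability $\rho$, and otherwise resampling it from $\pi_i=\mathrm{Bern}(p_i)$. The centered generating polynomial of $X'$ is $g(\rho z)$, so $X'$ is strongly Rayleigh. Its correlation matrix is $I-\rho^2B_0$. By Corollary 1.3,
$$\mathrm{TC}(X')\lesssim\rho^4\mathsf N\log\frac e{1-\rho^2}\lesssim\mathsf N\eta^2\log\frac e{1-\eta}.$$

We now compare the two channels. Let $\varphi(u)=(1+u)\log(1+u)-u$. For $u\ge-1$,
$$\varphi(\rho u)=u^2\int_0^1\frac{(\rho-t)_+}{1-t}\cdot\frac{1-t}{1+tu}\,\mathrm dt\ge\eta\,\varphi(u).$$
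This is Chebyshev's integral inequality: both factors are nonincreasing in $t$, and the first integrates to $\eta$. Hence, for every law $\nu$ on $\{0,1\}$,
$$\mathrm{KL}(\nu^{\mathcal P}\|\pi_i^{\mathcal P})\le\eta\,\mathrm{KL}(\nu\|\pi_i)\le\mathrm{KL}\big(\rho\nu+(1-\rho)\pi_i\,\|\,\pi_i\big).$$

Replace $\mathcal P$ by the resampling channel one coordinate at a time. Under $\mathbb Q$, the input $X_i$ is independent of the other outputs. Apply the chain rule, taking $\nu$ to be the conditional law of $X_i$ under $\mathbb P$ given those outputs. No replacement decreases the divergence, so $\mathrm{KL}(\mathbb P^{\mathcal P}\|\mathbb Q^{\mathcal P})\le\mathrm{TC}(X')$. ∎

### A.3 Proof of Corollary 1.5

For every event $\mathcal A$, data processing gives
$$\mathbb P(\mathcal A)\log\frac1{\mathbb Q(\mathcal A)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.$$
Thus bounded $\Psi$ implies contiguity. Conversely, suppose $\Psi\to\infty$ along a subsequence. After passing to a further subsequence, either $\mathsf N$ is bounded or $\mathsf N\to\infty$.

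Suppose $\mathsf N$ is bounded. By (14) and (15), $\det(I+\Lambda)\to\infty$. By (14) and Markov's inequality, the event $\{Y^\top AY\le2\mathsf N+1\}$ has $\mathbb P$-probability at least $1/2$. By Lemma 5.1, its $\mathbb Q$-probability tends to zero.

Suppose instead that $\mathsf N\to\infty$, and put $F=\sum_{i\ne j}R_{ij}\xi_i\xi_j$. Then $\mathbb E_{\mathbb P}F=\mathsf N$ and $\mathbb E_{\mathbb Q}F^2=2\mathsf N$. Hypercontractivity for polynomials of degree two in independent bits gives $\mathbb E_{\mathbb Q}F^4=O_\alpha(\mathsf N^2)$. Since $F^2$ has degree at most four, Cauchy–Schwarz and (4) give $\mathbb E_{\mathbb P}F^2=O_\alpha(\mathsf N^2)$. By the Paley–Zygmund inequality, $\mathbb P(F>\mathsf N/2)$ stays bounded away from zero, while $\mathbb Q(F>\mathsf N/2)\le8/\mathsf N\to0$.

Contiguity fails in both cases. ∎

### A.4 Proof of Corollary 1.6

For large $\ell$, split each cell $a$ into $\ell$ slots, and occupy a uniformly random set of $Z_a$ of them. This operation, called polarization, preserves stability [BBL09]. The resulting binary vector is strongly Rayleigh, with marginals $m_a/\ell\le1/2$. Its total correlation is
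$$\mathrm{KL}\Big(\mathrm{Law}(Z)\,\Big\|\bigotimes_a\mathrm{Bin}(\ell,m_a/\ell)\Big),$$
which converges to the divergence in the statement. By Theorem 1.2, it suffices to identify the limit of $\Psi$.

By convexity and symmetry, we may give every slot of cell $a$ the same regularizer $w_a/\ell$. Two distinct slots in cells $a$ and $b$ have covariance $-(G_{ab}+O(1/\ell))/\ell^2$. Thus $k$ eigenvalues of the regularized matrix converge to those of $G_w$. The remaining $k(\ell-1)$ eigenvalues are $O(1/\ell)$, and contribute $O(1/\ell)$ to the trace of $\kappa$.

The objective therefore converges to $\sum_aw_a+\operatorname{Tr}\kappa(G_w)$, uniformly on compact subsets of $(0,\infty)^k$. Every objective is at least $\sum_aw_a$, and adding $t>0$ to all $w_a$ raises it by at most $kt$. Hence the infima converge as well. ∎
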